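\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\RD}{\mathcal{RD}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\prf}{\noindent{\bf Proof}: }
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{The Gaussian Many-Help-One Problem\\ in the Mean-Field Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One of $N+1$ separately encoded, jointly Gaussian memoryless sources is to
be reproduced under a quadratic distortion constraint. Gaussian quantization
followed by binning is known to be optimal when the sources embed in a
Gauss-Markov tree. We consider nonsingular sources with any graph and any
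sign pattern in the mean-field regime: the squared partial correlations among
the $N$ helpers sum to $o(N)$, and their dual total correlation given the
target and their information about the target are $o(N)$. We determine the
entire rate-distortion region up to $o(N)$ in total helper rate, with no loss
in distortion. To this accuracy, quantization and binning is always optimal,
provided that the Gaussian test channels may act on blocks of samples. If the
normalized precision matrix of the helpers given the target has no eigenvalue
above $2$, scalar test channels suffice and the region has a closed form. The
constant $2$ is sharp: under any larger eigenvalue bound, no fixed block
length suffices for all such sources.
\end{abstract}

\section{Introduction}

This paper concerns the many-help-one problem for Gaussian sources that have
no tree structure. The problem has the following ingredients.
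\begin{itemize}
\item {\em Sources}: Terminal $i$, for $i=0,\ldots,N$, observes $n$ samples of
a source $x_i$. The vector $(x_0,\ldots,x_N)$ is zero-mean Gaussian with a
positive definite covariance matrix, and is i.i.d.\ over time. We call $x_0$
the target and terminals $1,\ldots,N$ the helpers.
\item {\em Encoders}: Terminal $i$ describes its own samples to a common
decoder at a rate of $R_i$ nats per sample.
\item {\em Decoder}: The decoder estimates the target with mean-square error
at most $d$ per sample.
\item {\em Problem statement}: Find the set of achievable
$(R_0,\ldots,R_N,d)$.
\end{itemize}

Tavildar, Viswanath, and Wagner~\cite{TVW10} solved this problem for sources
that embed in a Gauss-Markov tree, building on the one-helper and CEO
problems~\cite{Oohama97,Oohama05,PTR04} (see also~\cite{Oohama09}). The
optimal scheme separates the analog and digital tasks: each encoder applies a
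Gaussian quantizer and then bins the result. They also gave an example in
which a lattice scheme beats separation by an unbounded amount, and they
conjectured that tree embeddability, or a condition like it, decides when
separation is optimal.

Trees are one of the two classical settings in which an interacting system
can be analyzed. The other is the mean-field regime, in which each variable
interacts weakly with many others. Because the weak interactions add up, such
a source can be far from every independent source in the directions that the
decoder cares about. We show that the problem is tractable in this regime,
up to a vanishing rate per helper.

Our main result (Section~\ref{sec:weak}) is that an arbitrary code can be
replaced by Gaussian test channels acting on blocks of samples. The distortion
and $R_0$ do not increase, and the total helper rate grows by an explicit
amount that is $o(N)$ in the mean-field regime. In particular, lattice codes
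can save at most $o(N)$ there. In Section~\ref{sec:scalar} we give an
eigenvalue condition under which the scalar test channels of~\cite{TVW10}
suffice. In Section~\ref{sec:converse} we show that the constant in this
condition cannot be improved. These results are additive approximations,
informative when the helpers need a total rate of order $N$. They do not
decide exact optimality for a fixed $N$, and they do not contain the tree
theorem.

The standard converse for correlated Gaussian observations reveals a hidden
vector that makes them conditionally
independent~\cite{WTV08,WCW10,YZX10,Oohama14}; see~\cite{EU12} for a form
based on Fisher information. It is tight under additional conditions on the
covariance and the distortion constraints. It has been applied to large
symmetric systems in~\cite{Zhou}, and bounded-gap results for a linear
function of two sources are in~\cite{Wagner11}. In its simplest form the
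method loses $\frac12\log\lambda$ per helper, where $\lambda$ is the
eigenvalue defined in~\eqref{eq:params}. This loss persists in the mean-field
limit. Our converse does not make the helpers independent. It keeps their
linear interactions exactly and shows that their nonlinear interactions are
of second order.

\section{Weakly Coupled Helpers}\label{sec:weak}

The section proceeds in four steps:
\begin{itemize}
\item we define the parameters that measure the coupling, and the
rate-distortion region (Sections~\ref{sec:params} and~\ref{sec:problem});
\item we evaluate separation over blocks (Section~\ref{sec:inner});
\item we state the outer bound, which is the main technical step
(Section~\ref{sec:outer});
\item we compare the two bounds (Section~\ref{sec:main}).
\end{itemize}
We write $\Hh=\{1,\ldots,N\}$, $\|\cdot\|_F$ for the Frobenius norm, and
$\tau(M)=\tr(M)/n$ for an $n\times n$ matrix $M$. Logarithms are natural.

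\subsection{The Coupling Parameters}\label{sec:params}

Rescale each source so that its conditional variance given all the others is
one. This changes only the unit of $d$. The precision (inverse covariance)
matrix is then
\begin{equation}\label{eq:Q}
Q=\begin{bmatrix}1&q^T\\ q&I+J\end{bmatrix},
\end{equation}
where $J$ has zero diagonal and $-J_{ij}$ is the partial correlation of
helpers $i$ and $j$. The matrix $I+J$ is the precision matrix of the helpers
given the target. Their unconditional covariance is $K=(I+J-qq^T)^{-1}$.
Define
\begin{equation}\label{eq:params}
\delta=\frac{1+\|J\|_F^2}{N},\qquad
\Delta=\frac12\log\det K,\qquad
\lambda=\lambda_{\max}(I+J).
\end{equation}
Note that
\begin{equation}\label{eq:Delta}
\Delta=I(x_0;x_\Hh)-\tfrac12\log\det(I+J).
\end{equation}
The second term equals
$h(x_\Hh|x_0)-\sum_{i\in\Hh}h(x_i|x_0,x_{\Hh\setminus i})$, the dual total
correlation of the helpers given the target.

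We call a sequence of sources {\em mean-field} if $\delta\to0$ and
$\Delta/N\to0$. The condition $\|J\|_F^2=o(N)$ is the one under which the
mean-field approximation is known to hold for Ising and Potts
models~\cite{BM17}. The two requirements are closely related.

\begin{prop}\label{prop:params}
Let $\kappa=1/\lambda_{\min}(I+J)$. Then
\[
\Delta\le I(x_0;x_\Hh)+\tfrac12(1+\log\kappa)\|J\|_F^2 .
\]
If $\lambda\le2$, then also $\|J\|_F^2\le7\Delta$.
\end{prop}
\prf The eigenvalues $\mu_l$ of $J$ sum to zero, so
\[
-\log\det(I+J)=\sum_l\mu_l^2\,\omega(\mu_l),\qquad
\omega(\mu)=\int_0^1\frac{t\,dt}{1+t\mu}.
\]
The function $\omega$ is decreasing, $\omega(1)=1-\log2>2/7$, and
$\omega(-y)\le1-\log(1-y)$ for $0\le y<1$. Now use~\eqref{eq:Delta}.
\hfill$\Box$

\medskip
For examples, write $x_i=h_ix_0+z_i$ with the noises $z_i$ independent of
$x_0$, and assume that $I(x_0;x_\Hh)=o(N)$. Then $I+J$ is the normalized
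precision matrix of the noise, and the following families are mean-field.
\begin{itemize}
\item The noise is Markov on an arbitrary graph whose degrees $k_i$ are at
least $k\to\infty$, and $|J_{ij}|\le\beta(k_ik_j)^{-1/2}$ for a fixed
$\beta<1$. Here $\|J\|_F^2\le N/k$ and $\|J\|\le\beta$.
\item The precision matrix of the noise has its eigenvalues in a fixed compact
subinterval of $(0,\infty)$, and differs from $I$ by a matrix of rank $o(N)$.
\end{itemize}

\subsection{Problem Statement}\label{sec:problem}

From now on $x_i\in\real^n$ denotes a block of $n$ samples of source $i$.
A code consists of measurable encoders $C_i=f_i(x_i)$, taking at most
$e^{nR_i}$ values, and a decoder $\hat x_0=\hat x_0(C_0,\ldots,C_N)$. It
achieves $(R_0,\ldots,R_N,d)$ if $\E|x_0-\hat x_0|^2\le nd$. The
rate-distortion region $\RD^*$ is the closure of the set of tuples achieved
by codes of any length.

\subsection{Separation over Blocks}\label{sec:inner}

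Fix $n$ and positive semidefinite $n\times n$ matrices $B_0,\ldots,B_N$. The
associated Gaussian test channels are
\begin{equation}\label{eq:channel}
u_i=B_i^{1/2}x_i+w_i,
\end{equation}
where the $w_i$ are standard Gaussian vectors, independent of each other and
of the sources. Let $\RD_n$ be the closed convex hull of the tuples that
satisfy, for some choice of the $B_i$,
\begin{equation}\label{eq:BT}
n\sum_{i\in A}R_i\ge I(x_A;u_A|u_{A^c})\ \ \text{for all }
A\subseteq\{0,\ldots,N\},\qquad d\ge\tau(\Cov(x_0|u)).
\end{equation}
Let $\RD_{\rm blk}$ be the closed convex hull of $\bigcup_n\RD_n$. Applying the
Berger-Tung inner bound~\cite{B78,Tung78} to blocks of $n$ samples gives
$\RD_{\rm blk}\subseteq\RD^*$. The separation scheme of~\cite{TVW10},
including time-sharing, is $\RD_1$.

Write $G_i=I+B_i$ and $G=\diag(G_1,\ldots,G_N)$. Given $u_\Hh$, the sources
have precision matrix $Q\otimes I+\diag(0,B_1,\ldots,B_N)$. Hence
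$D=\Cov(x_0|u_\Hh)$ is given by the Schur complement
\begin{equation}\label{eq:D}
D^{-1}=I-(q\otimes I)^T(J\otimes I+G)^{-1}(q\otimes I).
\end{equation}

\begin{lemma}\label{lem:inner}
For any $B_0,\ldots,B_N$ there are $\Delta_1,\ldots,\Delta_N\ge0$ with
$\sum_i\Delta_i\le\Delta$ such that the tuple
\[
R_0=\tfrac1nI(x_0;u_0|u_\Hh),\quad
R_i=\tfrac12\tau(\log G_i)+\Delta_i\ \ (i\in\Hh),\quad
d=\tau(\Cov(x_0|u))
\]
is in $\RD_n$.
\end{lemma}
\prf Take the vertex of~\eqref{eq:BT} that decodes in the order
$1,\ldots,N,0$ \cite[Section~2.3.1]{TVW10}. For $i\in\Hh$ it has
\[
nR_i=I(x_i;u_i|u_1,\ldots,u_{i-1})\ge I(x_i;u_i|x_j,\,j\ne i)
=\tfrac12\log\det G_i,
\]
which defines $\Delta_i\ge0$. These rates sum to
\[
I(x_\Hh;u_\Hh)=n\Delta+\tfrac12\log\det\big(K^{-1}\otimes I+\diag(B_1,\ldots,B_N)\big).
\]
The diagonal blocks of the last matrix are $(1-q_i^2)I+B_i\preceq G_i$. By
Fischer's inequality its determinant is at most $\prod_i\det G_i$.
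\hfill$\Box$

\subsection{An Outer Bound}\label{sec:outer}

The next lemma extracts a set of Gaussian test channels from an arbitrary
code. Its error terms do not depend on the length of the code.

\begin{lemma}\label{lem:outer}
There are $\epsilon_1,\ldots,\epsilon_N\ge0$, depending only on $Q$, with
\[
\frac1N\sum_{i\in\Hh}\epsilon_i\le6\,\delta^{1/5}
\]
and with the following property. For every code of length $n$ that achieves
$(R_0,\ldots,R_N,d)$, there are test channels~\eqref{eq:channel} of the same
length such that
\[
\tfrac12\tau(\log G_i)\le R_i+\epsilon_i\ \ (i\in\Hh),\quad
I(x_0;u_0|u_\Hh)\le nR_0,\quad
\tau(\Cov(x_0|u))\le d .
\]
\end{lemma}
\prf See Appendix~\ref{app:outer}. \hfill$\Box$

\medskip
The idea is to consider the error in estimating $x_i$ from its own message
and from all the other sources. This error is orthogonal to everything the
decoder receives from the helpers, so it can serve as a test function in a
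Cram\'er-Rao argument. We split it into a linear part and a nonlinear
remainder. The linear parts behave exactly as they would for a Gaussian test
channel. After a slight smoothing, the remainders of two helpers are
correlated only through the {\em square} of the correlation between those
helpers. On average they therefore act like independent quantization noises.

\subsection{Main Result}\label{sec:main}

\begin{theorem}\label{thm:block}
Consider any Gaussian source with a positive definite covariance matrix. If
$(R_0,R_1,\ldots,R_N,d)\in\RD^*$, then
\[
(R_0,\,R_1+\xi_1,\ldots,R_N+\xi_N,\,d)\in\RD_{\rm blk}
\]
for some $\xi_1,\ldots,\xi_N\ge0$ with
\begin{equation}\label{eq:gap}
\sum_{i\in\Hh}\xi_i\le6N\delta^{1/5}+\Delta .
\end{equation}
Thus, along a mean-field sequence, separation over blocks achieves the entire
rate-distortion region up to $o(N)$ in total helper rate.
\end{theorem}
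\prf For a tuple achieved by a code, apply Lemma~\ref{lem:outer} and then
Lemma~\ref{lem:inner}, and set $\xi_i=\epsilon_i+\Delta_i$. The statement
extends to limits of such tuples, because the $\xi$ range over a compact set
and $\RD_{\rm blk}$ is closed. \hfill$\Box$

\section{When Scalar Test Channels Suffice}\label{sec:scalar}

The region $\RD_{\rm blk}$ is an optimization over matrices of every size.
Under an eigenvalue condition it reduces to a formula.

\subsection{Main Result}

For $R_0\ge0$ and $R=(R_1,\ldots,R_N)\ge0$, define
\begin{equation}\label{eq:Phi}
\Phi(R_0,R)=\frac{e^{-2R_0}}
{1-q^T\big(J+\diag(e^{2R_1},\ldots,e^{2R_N})\big)^{-1}q}.
\end{equation}
The denominator is positive because $I+J\succ qq^T$.

\begin{theorem}\label{thm:scalar}
Suppose that $\lambda\le2$, and let $\epsilon=(\epsilon_1,\ldots,\epsilon_N)$ be
as in Lemma~\ref{lem:outer}.
\begin{itemize}
\item[(a)] Every $(R_0,R,d)\in\RD^*$ satisfies $d\ge\Phi(R_0,R+\epsilon)$.
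\item[(b)] For every $(R_0,R)$, the region $\RD_1$ contains a point
$(R_0,R',\Phi(R_0,R))$ with $R'\ge R$ and $\sum_i(R_i'-R_i)\le\Delta$.
\end{itemize}
Consequently, Theorem~\ref{thm:block} holds with $\RD_1$ in place of
$\RD_{\rm blk}$.
\end{theorem}

The proof rests on a matrix inequality, which says that a test channel can be
replaced by a scalar one of the same rate.

\begin{lemma}\label{lem:jensen}
Let $-I\prec J\preceq I$. Let $G_i\succeq I$ be $n\times n$ matrices, and let
$g_i\ge(\det G_i)^{1/n}$. Then for every $a\in\real^N$,
\[
\tau\big((a\otimes I)^T(J\otimes I+G)^{-1}(a\otimes I)\big)
\ge a^T\big(J+\diag(g_1,\ldots,g_N)\big)^{-1}a .
\]
\end{lemma}
\prf See Appendix~\ref{app:jensen}. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem~\ref{thm:scalar}}:
Since $\Phi$ is continuous, it is enough to prove (a) for a tuple achieved by
a code. Take the test channels of Lemma~\ref{lem:outer}. By~\eqref{eq:D} and
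Lemma~\ref{lem:jensen} with $a=q$ and $g_i=e^{2(R_i+\epsilon_i)}$,
\[
\tau(D^{-1})\le1/\Phi(0,R+\epsilon).
\]
Concavity of the logarithm, used twice, now gives
\[
2R_0\ge\tau(\log D)-\tau(\log\Cov(x_0|u))
\ge-\log\tau(D^{-1})-\log d\ge\log\frac{\Phi(0,R+\epsilon)}{d}.
\]
This is (a). For (b), apply Lemma~\ref{lem:inner} with $n=1$,
$G_i=e^{2R_i}$, and $B_0=(e^{2R_0}-1)/\Phi(0,R)$. The last claim follows by
applying (b) at $R+\epsilon$. \hfill$\Box$

\subsection{Relation to the Tree Condition}

A nonsingular source that embeds in a Gauss-Markov tree is totally positive
after sign changes~\cite{LUZ19}. This means that $Q=I-W$ with $W$ entrywise
nonnegative. Since $Q\succ0$, the Perron-Frobenius theorem gives $\|W\|<1$,
and so $\lambda<2$. The same conclusion holds for every totally positive
source, whatever its graph. It holds more generally for walk-summable
sources~\cite{MJW06}, for which the entrywise absolute value of $Q-I$ has
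norm less than one. It also holds for the first family in
Section~\ref{sec:params}, with arbitrary signs.

For all of these sources, Proposition~\ref{prop:params} shows that the loss
of scalar separation is at most
\[
6N^{4/5}(1+7\Delta)^{1/5}+\Delta ,
\]
which is $o(N)$ whenever $\Delta$ is.

\subsection{Reproducing a Linear Function}

Suppose now that there is no terminal $0$ and that the decoder wants
$\sum_{i\in\Hh}a_ix_i$, as in~\cite{KP09}. The hypotheses can then be placed
on the helpers alone, and one set of hypotheses covers every coefficient
vector $a$.

\begin{theorem}\label{thm:linear}
Rescale the helpers so that their own precision matrix is $I+J$, where $J$ has
zero diagonal. Define $\delta$, $\Delta$, and $\lambda$ by~\eqref{eq:params}
with $q=0$. Then, for every $a\in\real^N$, Theorem~\ref{thm:block} holds for
the linear function problem, with $R_0$ deleted. If $\lambda\le2$, then so
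does Theorem~\ref{thm:scalar}, with
\[
\Phi(R)=a^T\big(J+\diag(e^{2R_1},\ldots,e^{2R_N})\big)^{-1}a .
\]
\end{theorem}
\prf See Appendix~\ref{app:linear}. \hfill$\Box$

\medskip
The lattice example of~\cite[Section~4.1]{TVW10} is a problem of this type.
It has $N=2$, $\lambda<2$, and bounded $\delta$, yet the loss of scalar
separation is unbounded. The term $\Delta$ therefore cannot be omitted from
the bound on that loss.

\section{A Converse to the Eigenvalue Condition}\label{sec:converse}

As soon as $\lambda$ is allowed to exceed $2$, test channels of arbitrarily
large block length become necessary.

\begin{theorem}\label{thm:sharp}
Fix $\lambda_0>2$ and an integer $k\ge2$. There are constants $r,c,d^*>0$, and
a source for each $N$ divisible by $k+1$, with
\[
\lambda\le\lambda_0,\qquad \delta=O(1/N),\qquad \Delta=O(1),
\]
such that the following holds at $R_0=0$ and $d=d^*$.
\begin{itemize}
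\item[(a)] The region $\RD_k$ contains a point with helper sum rate at most
$rN$.
\item[(b)] Every point of $\RD^*$ has helper sum rate at least $rN-O(N^{4/5})$.
\item[(c)] Every point of the closed convex hull of
$\RD_1\cup\cdots\cup\RD_{k-1}$ has helper sum rate at least $(r+c)N-O(1)$.
\end{itemize}
\end{theorem}
\prf See Appendix~\ref{app:sharp}. \hfill$\Box$

\medskip
This is a statement about the class $\lambda\le\lambda_0$. It does not say
that scalar test channels fail for every source with $\lambda>2$.

In the example, the helpers form $k+1$ groups. Each group takes blocks of $k$
samples and quantizes only their component along one vertex of a regular
simplex in $\real^k$. For $k=2$, three groups use three lines in the plane at
angles of $60^\circ$. The reason is as follows. Above the threshold, each
group does best by describing some directions well and ignoring the others.
The decoder, however, does best when all directions are covered equally. The
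simplex meets both demands, and a trace count shows that no shorter block can.
Projections that sum to a multiple of the identity are used in a similar way
to force large dimension in quantum information~\cite{DPP19}.

\appendix

\section{Proof of Lemma~\ref{lem:outer}}\label{app:outer}

Throughout, let
\[
\eta=3\delta^{1/5},\qquad p=1+2\eta .
\]

\subsection{A Preliminary Lemma}

We use the following classical consequence of Mehler's
formula~\cite{Lancaster57}.

\begin{lemma}\label{lem:mehler}
Let $U$ and $V$ be jointly Gaussian zero-mean vectors of the same dimension,
each nonsingular. Let $\varrho$ be the largest correlation between a linear
function of $U$ and a linear function of $V$. Suppose that $f(U)$ and $g(V)$
are square integrable, and that $f(U)$ is orthogonal to all affine functions
of $U$. Then
\[
|\E f(U)g(V)|\le\varrho^2\,\|f(U)\|_2\,\|g(V)\|_2 .
\]
\end{lemma}
\prf After linear changes of coordinates, the pairs $(U_l,V_l)$ are
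independent, with unit variances and correlations $\varrho_l\in[0,\varrho]$.
Expanding in orthonormal Hermite polynomials gives
$\E fg=\sum_\alpha\hat f_\alpha\hat g_\alpha\prod_l\varrho_l^{\alpha_l}$.
Only multi-indices with $|\alpha|\ge2$ contribute. Apply the Cauchy-Schwarz
inequality. \hfill$\Box$

\subsection{Damping the Large Eigenvalues}\label{app:damp}

We first condition on a weak Gaussian observation of the helpers, a device
familiar from the study of Gibbs measures~\cite{EM22}. Let
$y_i=\sqrt\eta\,x_i+w_i'$ for $i\in\Hh$, with independent standard Gaussian
noises $w_i'$. Fix a value of $y$ for which the conditional distortion of the
code is at most $d$. Given this value, the sources are Gaussian with precision
matrix $P\otimes I$, where
\[
P=Q+\diag(0,\eta,\ldots,\eta).
\]
Their conditional means can be absorbed into the encoders and the decoder.

We thus have a code that achieves $(R_0,\ldots,R_N,d)$ for the zero-mean
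source with precision matrix $P$. {\em For the rest of this appendix,
expectations and entropies refer to this source}, except in statements about
the test channels $u_i$ and the matrix $D$, which always refer to the original
one.

The helpers now have covariance $\Sigma=(K^{-1}+\eta I)^{-1}$. It satisfies
\begin{equation}\label{eq:Sigma}
\|\Sigma\|\le\frac1\eta,\qquad \Sigma_{ii}\ge\frac1{P_{ii}}=\frac1{1+\eta},\qquad
(1+\eta)\Sigma-I=-(J-qq^T)\Sigma .
\end{equation}
Since $qq^T\prec I+J$, we have $|q|^2\le1+\|J\|_F$. Hence
$\|J-qq^T\|_F\le1+2\|J\|_F\le\sqrt{5N\delta}$, and~\eqref{eq:Sigma} gives
\begin{equation}\label{eq:offdiag}
\sum_{i\ne j}(1+\eta)^2\Sigma_{ij}^2\le\frac{5N\delta}{\eta^2}.
\end{equation}

\subsection{Local Residuals}

Let $z_1,\ldots,z_N$ be further independent standard Gaussian vectors. Define
\[
s_0=\sum_{j=0}^NP_{0j}x_j,\qquad
s_i=\sum_{j=0}^NP_{ij}x_j+\sqrt\eta\,z_i\quad(i\in\Hh).
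\]
For $0\le i,j\le N$ we have
\begin{equation}\label{eq:scov}
\E[s_ix_j^T]=1_{\{i=j\}}I,\qquad
\E[s_is_j^T]=\big(Q+\diag(0,2\eta,\ldots,2\eta)\big)_{ij}\,I .
\end{equation}

Fix $i\in\Hh$, so that $\Cov(s_i)=pI$, and put $t_i=x_i-s_i/p$.
By~\eqref{eq:scov}, $s_i$ is independent of $(t_i,(x_j)_{j\ne i})$. The
message $C_i$ is a function of $(s_i,t_i)$. Define the residual and its
normalized covariance by
\[
e_i=s_i-\E[s_i|t_i,C_i],\qquad M_i=\Cov(e_i)/p\preceq I .
\]
We need three facts about them.
\begin{itemize}
\item Given $t_i$, the pair $(s_i,C_i)$ is independent of $(x_j)_{j\ne i}$.
Thus $e_i$ has zero conditional mean given $(t_i,C_i,(x_j)_{j\ne i})$. These
variables determine $x_0$ and all the helper messages, so
\begin{equation}\label{eq:orth}
\E[e_i|x_0,C_\Hh]=0 .
\end{equation}
\item The Gaussian bound on differential entropy gives
\begin{equation}\label{eq:rate}
nR_i\ge I(s_i;C_i|t_i)=h(s_i)-h(s_i|t_i,C_i)\ge-\tfrac12\log\det M_i .
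\end{equation}
In particular, $M_i$ is invertible.
\item We have $\E e_i=0$, $\E[e_it_i^T]=0$, and $\E[e_is_i^T]=pM_i$. As in
Bussgang's decomposition~\cite{Bussgang52}, we can therefore write
\begin{equation}\label{eq:nu}
e_i=M_is_i+\nu_i,\qquad \Cov(\nu_i)=p(M_i-M_i^2),
\end{equation}
where $\nu_i$ is a function of $(x_i,s_i)$ that is orthogonal to every affine
function of $(x_i,s_i)$. Gaussian conditional expectations are linear, so
$\nu_i$ is also orthogonal to every $x_j$ and every $s_j$.
\end{itemize}

\subsection{The Nonlinear Parts Are Nearly Orthogonal}

For distinct $i,j\in\Hh$, let $\varrho_{ij}$ be the largest correlation
between a linear function of $(x_i,s_i)$ and a linear function of $(x_j,s_j)$.
These vectors have i.i.d.\ coordinates over time, so $\varrho_{ij}$ can be
computed with $n=1$. It depends only on $Q$.

Take $n=1$, and let $\bar x_i,\bar s_i$ denote the variables scaled to unit
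variance. By~\eqref{eq:Sigma} and~\eqref{eq:scov},
\[
0\le\E[\bar x_i\bar s_i]=(p\Sigma_{ii})^{-1/2}\le\sqrt{1-\eta/p}\le1-\frac\eta{2p}.
\]
Therefore
$\Var(\alpha\bar x_i+\beta\bar s_i)\ge\frac\eta{2p}(\alpha^2+\beta^2)$. The
cross-covariance matrix of $(\bar x_i,\bar s_i)$ and $(\bar x_j,\bar s_j)$ is
diagonal. Its entries are at most $(1+\eta)|\Sigma_{ij}|$ and $|J_{ij}|/p$ in
absolute value. It follows that
\[
\varrho_{ij}^2\le\frac{4p^2}{\eta^2}
\Big((1+\eta)^2\Sigma_{ij}^2+\frac{J_{ij}^2}{\eta^2}\Big).
\]
Put $\gamma_i=\sum_{j\in\Hh\setminus i}\varrho_{ij}^2$. By~\eqref{eq:offdiag} and
$\delta=\eta^5/243$,
\begin{equation}\label{eq:gamma}
\frac1N\sum_{i\in\Hh}\gamma_i\le\frac{24p^2\delta}{\eta^4}\le\frac{\eta p^2}{10}.
\end{equation}
We define
\[
\epsilon_i=\tfrac12\log\big(p(1+\gamma_i)\big).
\]
Comparing power series shows that $p\le e^{2\eta}$ and
$1+\eta p^2/10\le e^{2\eta}$. By concavity and~\eqref{eq:gamma}, the average
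of the $\epsilon_i$ is thus at most $2\eta=6\delta^{1/5}$.

Now return to general $n$. For any $b_1,\ldots,b_N\in\real^n$,
Lemma~\ref{lem:mehler} gives
\[
|\Cov(b_i^T\nu_i,\,b_j^T\nu_j)|\le
\tfrac12\varrho_{ij}^2\big(\Var(b_i^T\nu_i)+\Var(b_j^T\nu_j)\big).
\]
Summing over $i\ne j$, we obtain
\begin{equation}\label{eq:decor}
\Var\Big(\sum_{i\in\Hh}b_i^T\nu_i\Big)\le\sum_{i\in\Hh}(1+\gamma_i)\Var(b_i^T\nu_i).
\end{equation}

\subsection{The Helpers' Test Channels}\label{app:helpers}

For $i\in\Hh$, set
\[
B_i=2\eta I+p(1+\gamma_i)(M_i^{-1}-I)\succeq0 .
\]
Then $G_i=I+B_i\preceq p(1+\gamma_i)M_i^{-1}$. Together with~\eqref{eq:rate},
this gives the first conclusion of the lemma,
$\frac12\tau(\log G_i)\le R_i+\epsilon_i$.

For $v=(v_0,\ldots,v_N)$ with $v_i\in\real^n$, consider the random variable
\begin{equation}\label{eq:Z}
Z_v=v_0^Ts_0+\sum_{i\in\Hh}v_i^TM_i^{-1}e_i
=\sum_{i=0}^Nv_i^Ts_i+\sum_{i\in\Hh}v_i^TM_i^{-1}\nu_i .
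\end{equation}
The two sums on the right are orthogonal. By~\eqref{eq:scov}, \eqref{eq:nu},
and~\eqref{eq:decor},
\begin{align}
\E Z_v^2&\le v^T(Q\otimes I)v+\sum_{i\in\Hh}
\Big(2\eta|v_i|^2+p(1+\gamma_i)\,v_i^T(M_i^{-1}-I)v_i\Big)\nonumber\\
&=v^T\big(Q\otimes I+\diag(0,B_1,\ldots,B_N)\big)v.\label{eq:Zbound}
\end{align}
Let $\zeta=\E[s_0|x_0,C_\Hh]$. By~\eqref{eq:orth},
$\E[Z_v|x_0,C_\Hh]=v_0^T\zeta$, so $\E(v_0^T\zeta)^2\le\E Z_v^2$. Minimizing
the right side of~\eqref{eq:Zbound} over $v_1,\ldots,v_N$ produces the Schur
complement~\eqref{eq:D}. Hence
\begin{equation}\label{eq:fisher}
\E[\zeta\zeta^T]\preceq D^{-1}.
\end{equation}

\subsection{The Target's Test Channel}

The gradient in $x_0$ of the logarithm of the source density is $-s_0$.
Integrate the density over the helper values that produce a given $C_\Hh$, and
differentiate under the integral. This shows that $-\zeta$ is the gradient of
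the logarithm of the conditional density of $x_0$ given $C_\Hh$. That density
is a mixture of Gaussian densities with covariance $I$, so it is smooth and
positive.

Use an orthonormal basis of $\real^n$ in which $D=\diag(D_1,\ldots,D_n)$, and
let $x_{0,l}$ be the $l$th coordinate of $x_0$. By~\eqref{eq:fisher}, the
conditional density of $x_{0,l}$, given $C_\Hh$ and the other coordinates, has
average Fisher information at most $1/D_l$. Stam's inequality~\cite{Stam59}
states that a smooth density on $\real$ with finite variance and Fisher
information $\mathcal{I}$ has entropy at least
$\frac12\log(2\pi e/\mathcal{I})$. With Jensen's inequality, it yields
\[
h\big(x_{0,l}\,\big|\,C_\Hh,(x_{0,l'})_{l'\ne l}\big)\ge\tfrac12\log(2\pi eD_l).
\]

Let $d_l$ be the decoder's mean-square error in coordinate $l$. Then
$\sum_ld_l\le nd$ and $h(x_{0,l}|C_0,C_\Hh)\le\frac12\log(2\pi ed_l)$. Each
term of the following chain rule is also nonnegative, so
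\[
nR_0\ge\sum_{l=1}^nI\big(x_{0,l};C_0\,\big|\,C_\Hh,(x_{0,l'})_{l'<l}\big)
\ge\frac12\sum_{l=1}^n\log\frac{D_l}{\min(d_l,D_l)} .
\]
In particular, every $d_l$ is positive. Let $B_0$ be diagonal in the same
basis, with entries $1/\min(d_l,D_l)-1/D_l$. Then $\Cov(x_0|u)$ is diagonal
with entries $\min(d_l,D_l)$, and the right side above equals
$I(x_0;u_0|u_\Hh)$. This gives the two remaining conclusions. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:jensen}}\label{app:jensen}

The function $t\mapsto1/(1+e^t)$ is convex and decreasing on $[0,\infty)$, and
the eigenvalues of $\log G_i$ are nonnegative. Therefore
\begin{equation}\label{eq:logistic}
\tau\big((I+G_i)^{-1}\big)\ge\frac1{1+g_i}.
\end{equation}
Write $g=\diag(g_1,\ldots,g_N)$, $y=(J+g)^{-1}a$, $A=a\otimes I$, and
$H=J\otimes I+G\succ0$. For every $Nn\times n$ matrix $Y$,
\[
\tau(A^TH^{-1}A)\ge\tau(2A^TY-Y^THY).
\]
Let $Y$ have blocks $y_iF_i$, where $F_i=(1+g_i)(I+G_i)^{-1}$, and let
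$Y_0=y\otimes I$. Since $A=((J+g)\otimes I)Y_0$, the right side equals
\[
y^TJy-\tau\big((Y-Y_0)^T(J\otimes I)(Y-Y_0)\big)
+\sum_iy_i^2\,\tau(2g_iF_i-F_iG_iF_i).
\]
Because $J\preceq I$, this is at least
\[
y^TJy+\sum_iy_i^2\,\tau\big(2g_iF_i-F_iG_iF_i-(F_i-I)^2\big).
\]
The matrix in the $i$th term is $(1+g_i)^2(I+G_i)^{-1}-I$.
By~\eqref{eq:logistic}, its normalized trace is at least $g_i$. The total is
thus at least $y^T(J+g)y=a^T(J+g)^{-1}a$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Adjoin a dummy source $x_0$ that is independent of the helpers, so that $q=0$.
Let $A=a\otimes I$, so that the decoder wants $A^Tx_\Hh$. Repeat
Appendices~\ref{app:damp} through~\ref{app:helpers}, choosing $y$ so that the
conditional distortion in $A^Tx_\Hh$ is at most $d$. As before,
$\frac12\tau(\log G_i)\le R_i+\epsilon_i$.

Take $v_0=0$ in~\eqref{eq:Z}, write $v=(v_1,\ldots,v_N)$, and put
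$H=J\otimes I+G$. By~\eqref{eq:orth}, \eqref{eq:scov}, and~\eqref{eq:Zbound},
\[
\E[Z_v|C_\Hh]=0,\qquad \E[Z_vx_\Hh]=v,\qquad \E Z_v^2\le v^THv .
\]
Let $A_l$ be the $l$th column of $A$, and let $\varepsilon_l$ be the decoder's
error in coordinate $l$. The first two relations give
$\E[Z_v\varepsilon_l]=v^TA_l$. Choosing $v=H^{-1}A_l$, we obtain
\[
\E\varepsilon_l^2\ge2\E[Z_v\varepsilon_l]-\E Z_v^2\ge A_l^TH^{-1}A_l .
\]
Summing over $l$ gives $d\ge\tau(A^TH^{-1}A)$. The right side is the
distortion of the test channels $B_1,\ldots,B_N$ on the original source.

The analogue of Theorem~\ref{thm:block} now follows from the helper rates in
Lemma~\ref{lem:inner} and the same limiting argument. If $\lambda\le2$, then
Lemma~\ref{lem:jensen} gives $d\ge\Phi(R+\epsilon)$. Scalar test channels with
$G_i=e^{2R_i}$ have distortion $\Phi(R)$, and their rates are again given by
Lemma~\ref{lem:inner}. \hfill$\Box$

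\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\subsection{The Source}

Let $\theta=\lambda_0-1>1$ and $m=k+1$. Divide the helpers into groups
$\Hh_1,\ldots,\Hh_m$ of equal size. Let $\Pi$ be the orthogonal projection of
$\real^N$ onto the vectors that are constant on each group and have zero sum.
It has rank $k$ and diagonal entries $k/N$. Give the helpers the precision
matrix $I+\theta\Pi$, and let
\[
x_0=N^{-1/2}\sum_{i\in\Hh}x_i+z,
\]
where $z$ is an independent standard Gaussian. Then $\Var(x_0)=2$, and
$\Var(x_i)\le1$ for $i\in\Hh$.

Given $x_0$, the helpers have precision matrix
$I+\theta\Pi+\mathbf{1}\mathbf{1}^T/N$. Its largest eigenvalue is $1+\theta$,
and each diagonal entry is $1+(k\theta+1)/N$. After the
normalization~\eqref{eq:Q}, we therefore have
\[
\lambda\le\lambda_0,\qquad \|J\|_F^2\le k\theta^2+1,\qquad
\Delta\le(k\theta+1)/2 .
\]
This normalization rescales only the helpers and changes none of the regions,
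so we work without it.

\subsection{The Performance of Gaussian Test Channels}

Consider test channels of any length $n$, with $G_i=I+B_i$. Define
\[
\bar G_t=\Big(\frac mN\sum_{i\in\Hh_t}G_i^{-1}\Big)^{-1}\succeq I,\qquad
F=\frac1m\sum_{t=1}^m(\bar G_t+\theta I)^{-1},\qquad
\varphi(f)=\frac f{1-\theta f}.
\]
The eigenvalues of $F$ lie in $(0,1/(1+\theta)]$, where $\varphi$ is strictly
convex.

Given $u_\Hh$, the helpers have precision matrix $G+\theta\Pi\otimes I$. The
second term involves only the group sums $(m/N)^{1/2}\sum_{i\in\Hh_t}x_i$.
Under the precision matrix $G$ alone, these sums would be independent with
covariances $\bar G_t^{-1}$. Their conditional precision matrix is therefore
\[
\diag(\bar G_1+\theta I,\ldots,\bar G_m+\theta I)
-\frac\theta m\,\mathbf{1}\mathbf{1}^T\otimes I ,
\]
and the matrix inversion lemma gives
\begin{equation}\label{eq:exD}
D=\Cov(x_0|u_\Hh)=I+\varphi(F).
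\end{equation}

Now let $(R_0,\ldots,R_N,d)$ satisfy~\eqref{eq:BT}. Write $D'=\Cov(x_0|u)$, so
that $D'\preceq D\preceq2I$. Then
\[
\tr(D-D')\le2\,\tr(I-D^{-1/2}D'D^{-1/2})\le2\log\frac{\det D}{\det D'}\le4nR_0,
\]
and so
\begin{equation}\label{eq:exd}
d+4R_0\ge1+\tau(\varphi(F)).
\end{equation}
For the rates we have
\begin{align}
R_0+\sum_{i\in\Hh}R_i\ge\frac1nI(x_\Hh;u_\Hh)
&=\frac1{2n}\log\det(G+\theta\Pi\otimes I)-\frac k2\log\lambda_0\nonumber\\
&\ge\frac N{2m}\sum_{t=1}^m\tau(\log\bar G_t)-\frac k2\log\lambda_0 .\label{eq:exR}
\end{align}
In the last step we dropped $\theta\Pi\otimes I$ and used the concavity of
$\log\det$ within each group.

\subsection{A Lower Bound}

Let
\[
\beta=\inf_{g>1}\frac{\log g}{(1+\theta)^{-1}-(g+\theta)^{-1}}
=(1+\theta)\inf_{g>1}\frac{(g+\theta)\log g}{g-1}.
\]
The last ratio extends smoothly to $g=1$, where its derivative is
$(1-\theta)/2<0$. This is where we use $\lambda_0>2$. The ratio also tends to
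infinity with $g$. Hence the infimum is attained at some $g_*>1$, and
\[
\psi(g)=\log g+\frac\beta{g+\theta}
\]
attains its minimum over $[1,\infty)$ at both $1$ and $g_*$. There is no other
minimizer, since $\psi'$ has the sign of the quadratic $(g+\theta)^2-\beta g$.
Define
\[
f_*=\frac{1-1/k}{1+\theta}+\frac{1/k}{g_*+\theta},\quad
\mu=\frac\beta{\varphi'(f_*)},\quad
r=\frac{\log g_*}{2k},\quad
d^*=1+\varphi(f_*).
\]
Then $\min\psi=(1-1/k)\psi(1)+\psi(g_*)/k=2r+\beta f_*$. Consider
\begin{align*}
\Lambda&=\frac1m\sum_t\tau(\log\bar G_t)+\mu\,\tau(\varphi(F))\\
&=\frac1m\sum_t\tau(\psi(\bar G_t))+\tau\big(\mu\varphi(F)-\beta F\big).
\end{align*}
The function $\mu\varphi(f)-\beta f$ has its unique minimum at $f_*$. Thus
\begin{equation}\label{eq:Lambda}
\Lambda\ge2r+\mu\varphi(f_*).
\end{equation}

Equality requires that $F=f_*I$, and that $\bar G_t=I+(g_*-1)P_t$ for
orthogonal projections $P_t$. Together these say that
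\begin{equation}\label{eq:frame}
\sum_{t=1}^mP_t=\frac{k+1}k\,I .
\end{equation}
Taking traces shows that $(k+1)n/k$ is an integer, which is impossible for
$n<k$. For fixed $n$, the function $\Lambda$ is continuous on the set
$\{\bar G_t\succeq I\}$ and tends to infinity with $\max_t\|\bar G_t\|$, so it
attains its minimum. We may therefore add $2c_n$ to the right side
of~\eqref{eq:Lambda}, where $c_n>0$ for $n<k$, $c_n=0$ otherwise, and $c_n$
does not depend on $N$. Combining this with~\eqref{eq:exd} and~\eqref{eq:exR}
gives
\begin{equation}\label{eq:affine}
R_0+\sum_{i\in\Hh}R_i+\frac{N\mu}2\,(d+4R_0-d^*)\ge(r+c_n)N-\frac k2\log\lambda_0 .
\end{equation}

\subsection{Putting the Bounds Together}

Inequality~\eqref{eq:affine} is affine in the rates and the distortion, so it
passes to closed convex hulls. This proves (c), with $c=\min_{n<k}c_n$.

With $c_n$ replaced by zero, \eqref{eq:affine} holds on all of
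$\RD_{\rm blk}$. The right side of~\eqref{eq:gap} is $O(N^{4/5})$ for our
sources, so Theorem~\ref{thm:block} gives (b).

For (a), take $n=k$. Let $P_1,\ldots,P_m$ be the projections onto the lines
through the vertices of a regular simplex centered at the origin of $\real^k$.
They satisfy~\eqref{eq:frame}. Set $B_0=0$, and set $B_i=(g_*-1)P_t$ for
$i\in\Hh_t$. Then $F=f_*I$, so the distortion is $d^*$ by~\eqref{eq:exD}. The
vertex used in Lemma~\ref{lem:inner} has $R_0=0$ and helper sum rate
\[
\frac1kI(x_\Hh;u_\Hh)\le\frac1k\sum_{i\in\Hh}I(x_i;u_i)\le\frac N{2k}\log g_*=rN .
\]
This completes the proof. \hfill$\Box$

\end{document}
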